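\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newenvironment{parts}{\begin{enumerate}[label=\textbf{\alph*}.]}{\end{enumerate}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}

\title{Blind Reconstruction of Linear-Threshold Networks from One Noisy Recording in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
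\maketitle

\begin{abstract}
This paper considers the recovery of a linear-threshold firing rate network from one recording in which every sensor reports an unknown mixture of the rates. Both the dynamics and the sensors are corrupted by Gaussian noise of unknown covariance, which need not be small. For linear dynamics, such data determine the network at best up to a change of coordinates. We show that the thresholds remove this ambiguity and that the network can be computed in polynomial time. Our approach turns each node into a solution of cubic equations built from the moments of consecutive measurements, with the noise covariances as additional unknowns. We prove that a semidefinite relaxation of fixed degree isolates these solutions. The resulting algorithm returns the weights, the time constants, the sensor matrix, and both noise covariances, up to a relabeling of the nodes. Its error has the optimal order $T^{-1/2}$ in the record length. The running time and the error constant are polynomial in the network size, its conditioning, and the inverse frequency with which pairs of nodes approach their thresholds. No stimulation, noise calibration, initial guess, contraction property, or bound on the mixing time is needed.
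\end{abstract}

\begin{IEEEkeywords}
Linear-threshold networks; latent state-space models; errors in variables; blind system identification.
\end{IEEEkeywords}

\section{Introduction}

Firing rate models describe a brain circuit by the mean activity of its neuronal populations and the synaptic weights between them~\cite{DA}. The weights decide whether the circuit settles, oscillates, or switches, so any attempt to predict or regulate it begins by estimating them. The available recordings are indirect. An electrode picks up several populations with unknown gains, its noise can be as large as the signal and correlated with that of its neighbors, and the populations fluctuate on their own. Often there is only one stretch of ongoing activity, which rules out averaging over trials. This paper shows that a linear-threshold network can be recovered from such a recording with a polynomial amount of data and computation.

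\subsubsection*{Literature review}

Wang and Cort\'es~\cite{WC} reconstruct a linear-threshold network by a scalar search over its common time constant. They assume that the rate of every node is measured directly and that the dynamics are deterministic. Their error bound is proportional to the noise amplitude and does not tend to zero with the number of samples. They leave open how more data and computation can be traded for accuracy. Single-trajectory guarantees for related stochastic networks also require exact observation of the state~\cite{FSR,KNJN}. Even then, rectifying networks can need exponentially many samples when no excitation condition is imposed~\cite{KNJN}.

With an unknown sensor matrix, process noise, and sensor noise, polynomial-time algorithms are known for linear systems, up to similarity~\cite{BLMY}. Piecewise-linear networks with the same observation model are fitted to neural data by expectation maximization~\cite{Du}, without global guarantees. For nonlinear latent dynamics there are identifiability theorems, based on independence between blocks of the noise~\cite{GLL,Ha} or on interventions~\cite{To}. They do not give polynomial-time algorithms.

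Our method draws on several earlier ideas. Vidal et al.~\cite{VSMS} encode a switched system by the product of its mode equations. That product has one factor per mode, and our network has $3^n$ modes. Hojjatinia et al.~\cite{HLD} correct the associated moments for output noise of known law, search numerically over a few unknown noise parameters, and leave process noise open. Ge et al.~\cite{GKLW} unmix a two-layer network by seeking output combinations that behave like a single neuron. Their inputs are independent, symmetric, and measured exactly, and the state of a recurrent network has none of these properties. Finally, we use moment relaxations~\cite{La} and the principle, developed for instance in~\cite{BKS}, that a low-degree proof of identifiability yields an algorithm.

\subsubsection*{Statement of contributions}

We study a linear-threshold network in which the weights, the individual time constants, the sensor matrix, and the covariances of the process and sensor noise are all unknown. Our main result, Theorem~\ref{th:main}, recovers all of them from one trajectory in polynomial time, with error of order $T^{-1/2}$. To our knowledge, it is the first such guarantee for a latent network of threshold units.

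The main obstacle is that the regressors are noisy and their noise is not calibrated. Our first contribution is a reformulation in which each node satisfies a cubic identity and the unknown noise turns the three factors of this identity into differential operators. Our second contribution shows that a wrong noise correction cannot imitate a right one. It would have to be tangent to the linear pieces of the dynamics, and the coupling between nodes excludes this. The proof uses only polynomials of degree six in the unknowns, so it applies to a semidefinite relaxation. Our third contribution shows that the process noise supplies the required excitation along one trajectory. For networks with bounded total synaptic input, this gives a guarantee with no assumption on the realized trajectory (Corollary~\ref{co:bounded}).

\subsubsection*{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[t]_0^1=\min\{1,\max\{0,t\}\}$ (applied entrywise), and $\partial_b=b^\top\nabla$. A \emph{form} is a homogeneous polynomial. A number $K\ge2$ will bound the size and conditioning of the problem. A quantity is \emph{moderate} if its magnitude is at most $K^{O(1)}$, where $O(1)$ always denotes an absolute constant. A polynomial or a linear combination is moderate if its coefficients and number of terms are.

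\section{Problem Formulation}

Consider a network with $n\ge2$ nodes and $m\ge0$ inputs,
\begin{subequations}\label{eq:model}
\begin{align}
x(k+1)&=\Lambda x(k)+[a(k)]_0^1+w(k),\\
a(k)&=Wx(k)+Bu(k)+c,\\
y(k)&=Cx(k)+\epsilon(k).
\end{align}
\end{subequations}
Here $x\in\R^n$ holds the firing rates, $a$ their drives, $u\in\R^m$ the known input, and $y\in\R^n$ the measurements. The matrix $\Lambda=\diag\{\alpha_1,\dots,\alpha_n\}$ encodes the time constants. The noises $w(k)\sim\Nc(0,\Sigma)$ and $\epsilon(k)\sim\Nc(0,R)$ are independent of each other and across time. Setting the saturation level to one is a choice of units, which is absorbed in $C$. The dynamics of~\cite{WC} correspond to $\Lambda=\alpha I$, $c=0$, $\Sigma=0$, and $C$ a multiple of the identity.

\begin{assumption}[Conditioning]\label{as:cond}
A number $K\ge n+m$ is known such that:
\begin{parts}
\item $W$, $W^{-1}$, $B$, $c$, $C$, $C^{-1}$, $\Sigma$, $R$ have norm at most $K$;
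\item $1/K\le\alpha_i\le1-1/K$ for all $i$;
\item every node $i$ projects to another node $o(i)\ne i$, in the sense that $|W_{o(i),i}|\ge1/K$.
\end{parts}
\end{assumption}

\begin{remark}[Scope of the model]
Self-loops are allowed. If there are none, as in~\cite{WC}, then \textbf{c} follows from \textbf{a} after replacing $K$ by $K^2$. The gain of $W$ may be large, so the network may be multistable or oscillatory. The signs of the weights need not be known.

Additional sensors cause no difficulty. Suppose $C$ has between $n$ and $K$ rows and singular values in $[1/K,K]$. For a standard Gaussian matrix $U$ with $n$ rows, $UC$ and its inverse are moderate with probability at least $1-1/K$. The network can then be recovered from $Uy$.
\end{remark}

\begin{problem}\label{pr:main}
Given $y(1),\dots,y(T+1)$ and $u(1),\dots,u(T)$, estimate $\Lambda$, $W$, $B$, $c$, $C$, $\Sigma$, and $R$.
\end{problem}

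Relabeling the nodes does not change the measurements. The \emph{error} of an estimate is therefore the largest norm of the seven differences, minimized over relabelings.

\section{Polynomial Equations for Parameter Identification}\label{se:reform}

In this section we express each node as a solution of cubic equations whose coefficients are moments of the data.

\subsection{Geometry of the data}

A transition is a point $\xi=(y,u,y^+)\in\R^{2n+m}$. Let $p=(y,u)$ and define the functions
\begin{equation}\label{eq:ar}
a=WC^{-1}y+Bu+c,\qquad r=C^{-1}y^+-\Lambda C^{-1}y .
\end{equation}
Put $z=(a,u)$. The affine changes of coordinates $p\leftrightarrow z$ and $\xi\leftrightarrow(z,r)$ are moderate in both directions. Noise-free transitions lie on the graph $\Gc=\{\xi: r=[a]_0^1\}$, which we parameterize by $z$. Each cubic
\begin{equation}
P_i=r_i(r_i-1)(r_i-a_i)
\end{equation}
vanishes on $\Gc$. A measured transition is a point of $\Gc$ plus an independent Gaussian vector with covariance
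\begin{equation}\label{eq:Gamma}
\Gamma=\diag\{R,\;0,\;R+C\Sigma C^\top\}.
\end{equation}
Until Section~\ref{se:traj}, we fix a probability measure $\mu$ on $\Gc$. We write $\E_0$ for expectation under $\mu$ and $\E_\Gamma$ for expectation under the convolution $\mu*\Nc(0,\Gamma)$.

A \emph{pattern} $\sigma$ assigns to each $r_i$ one of the expressions $0$, $a_i$, $1$. For a polynomial $Q$ in $\xi$, let $Q^\sigma$ be the polynomial in $z$ obtained by this substitution. In the three cases we set, respectively,
\[
\chi_i=0,\ 1,\ 0,\qquad \kappa_i=-a_i,\ \ a_i(1-a_i),\ \ a_i-1 .
\]
Direct substitution gives
\begin{equation}\label{eq:kappa}
\begin{aligned}
\big((2r_i-1)(r_i-a_i)\big)^\sigma&=-(1-\chi_i)\kappa_i,\\
\big(r_i(r_i-1)\big)^\sigma&=-\chi_i\kappa_i .
\end{aligned}
\end{equation}

Fix an integer $J\ge2$, nodes $i\ne j$, and $e\in\{0,1\}$. An \emph{$(i,j,e)$-block} is a box in the $z$ coordinates on which $|a_i-e|<1/J$, $|a_j|<1/J$, and every other coordinate ranges between two consecutive multiples of $1/J$. The hyperplanes $a_i=e$ and $a_j=0$ cut it into four cubes, and $\Gc$ follows a single pattern over each. We call these four patterns an \emph{$(i,j,e)$-square}. They agree at all other nodes and realize every combination of $r_i\in\{e,a_i\}$ and $r_j\in\{0,a_j\}$.

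\begin{assumption}[Excitation]\label{as:exc}
We have $\E_0\|z\|^{18}\le K$. For some integer $2\le J\le K$ and every $(i,j,e)$, the measure $K\mu$ dominates a mixture of uniform distributions on $(i,j,e)$-blocks contained in $[-K,K]^{n+m}$.
\end{assumption}

\begin{remark}[Validity of Assumption~\ref{as:exc}]
The assumption holds for some $K$ whenever $\mu$ has finite moments and a density bounded below near one point of each set $\{a_i=e,\ a_j=0\}$. The measure is otherwise arbitrary and unknown. Section~\ref{se:traj} verifies the assumption along a trajectory.
\end{remark}

\subsection{Cubic equations for a single node}

A \emph{candidate node} is a vector $\theta$ that lists
\begin{itemize}
\item the coefficients of a linear function $\ell(\xi)$ and of an affine function $g(p)$;
\item a scalar $s$;
\item the free entries of two vectors $b,b'\in\R^{2n+m}$ whose $u$-blocks are zero and whose $y^+$-blocks are equal.
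\end{itemize}
Let $\ell'=\ell-g$ and $v=\nabla_{y^+}\ell$. Define the composition of operators
\begin{equation}
D_\theta=(\ell-\partial_b)(\ell-s-\partial_b)(\ell'-\partial_{b'}),
\end{equation}
in which functions act by multiplication. For every monomial $\phi(\xi)$ of degree at most $15$, define the \emph{residual}
\begin{equation}
\rho_\phi(\theta)=\E_\Gamma[D_\theta\phi].
\end{equation}
This is a cubic form in $\theta$. Its coefficients are known linear combinations of the moments of $\mu*\Nc(0,\Gamma)$ of order at most $18$.

The \emph{true node} $\theta_i$ is given by
\begin{equation}\label{eq:true}
\ell=r_i,\ \ g=a_i,\ \ s=1,\ \ b=\Gamma\nabla\ell,\ \ b'=\Gamma\nabla\ell' .
\end{equation}
It is a candidate because $\Gamma$ is block diagonal. Its vector $v$ is the $i$th row $v_i$ of $C^{-1}$.

For the analysis, we write a general candidate as
\[
\ell=\lambda^\top r+\gamma^\top p,\quad \beta=b-\Gamma\nabla\ell,\quad \beta'=b'-\Gamma\nabla\ell' .
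\]
The linear change from $\theta$ to $(\lambda,\gamma,g,s,\beta,\beta')$ is moderate in both directions, and $v=\sum_i\lambda_iv_i$. The vectors $\beta,\beta'$ are the errors in the noise correction. They have zero $u$-block and a common $y^+$-block $\beta^+$. Finally, let
\[
X=\partial_\beta r,\qquad A=\partial_\beta a,\qquad N_i=X_i-\chi_iA_i,
\]
and define $X',A',N_i'$ in the same way from $\beta'$. All these are linear in $\theta$, and $N_i,N_i'$ depend on the pattern only through $\chi_i$.

\begin{lemma}[Properties of the residuals]\label{le:res}
Under Assumption~\ref{as:cond}, let
$\bar D_\theta=(\ell-\partial_\beta)(\ell-s-\partial_\beta)(\ell'-\partial_{\beta'})$.
\begin{parts}
\item \textit{[Noise removal]} For every moderate polynomial $\psi(\xi)$ of degree at most $15$, $\E_0[\bar D_\theta\psi]$ is a moderate combination of the residuals. All residuals vanish at every $\theta_i$.
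\item \textit{[Coupling]} With $M=W\Lambda^{-1}$,
\begin{equation}\label{eq:coupling}
A+MX=A'+MX'=MC^{-1}\beta^+ .
\end{equation}
Moreover, $\beta$ is a moderate linear function of $(A,X)$, and $\beta'$ of $(A',X')$.
\item \textit{[Normal components]} For every pattern,
\begin{equation}\label{eq:normal}
(\partial_\beta P_i)^\sigma=-\kappa_iN_i,\qquad (\partial_{\beta'}P_i)^\sigma=-\kappa_iN_i' .
\end{equation}
\end{parts}
\end{lemma}

\begin{IEEEproof}
\textbf{a}. Let $\mathcal H=\exp(\frac12\sum_{j,l}\Gamma_{jl}\partial_j\partial_l)$ be convolution with $\Nc(0,\Gamma)$, so that $\E_\Gamma\phi=\E_0\mathcal H\phi$. On polynomials of bounded degree, the series for $\mathcal H$ and $\mathcal H^{-1}$ are finite and moderate. Gaussian integration by parts gives $\mathcal H(h\phi)=(h+\partial_{\Gamma\nabla h})\mathcal H\phi$ for every affine $h$. Applying this to each factor yields $\mathcal HD_\theta=\bar D_\theta\mathcal H$. Hence $\E_0[\bar D_\theta\psi]=\E_\Gamma[D_\theta\mathcal H^{-1}\psi]$. At $\theta_i$, the operator $\bar D_\theta$ is multiplication by $P_i$, which vanishes on $\Gc$.

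\textbf{b}. By~\eqref{eq:ar}, $a+Mr=MC^{-1}y^++Bu+c$. Differentiating along $\beta$ and $\beta'$ gives~\eqref{eq:coupling}, which also determines $\beta^+$. The $y$-block of $\beta$ is $CW^{-1}A$, and likewise for $\beta'$.

\textbf{c}. We have
$\partial_\beta P_i=(2r_i-1)(r_i-a_i)X_i+r_i(r_i-1)(X_i-A_i)$. Now use~\eqref{eq:kappa}.
\end{IEEEproof}

Row $o=o(i)$ of~\eqref{eq:coupling} will be used repeatedly:
\begin{equation}\label{eq:row}
A_o-A_o'+\sum_l M_{ol}(X_l-X_l')=0,\qquad |M_{oi}|\ge1/K .
\end{equation}

\section{Identification of the Network from Moments}\label{se:moments}

Throughout this section, Assumptions~\ref{as:cond} and~\ref{as:exc} hold. We are given all moments of $\mu*\Nc(0,\Gamma)$ of order at most $18$, each with error at most $\eta>0$. Let $\hat\rho_\phi$ be the residuals computed from them, and fix a tolerance $\tau\in[\eta,1]$. A quantity is \emph{small} if its magnitude is at most $K^q\tau^{1/q}$ for an absolute constant $q$. Every statement below is reached in a bounded number of successive steps, each combining moderately many earlier statements, so the constants remain absolute.

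\subsection{A semidefinite relaxation}

Let $\mathcal S$ be the set of linear functionals $\Lc$ on forms of degree six in $\theta$ such that
\begin{equation}\label{eq:sdp}
\begin{gathered}
\Lc[F^2]\ge0\quad\text{for every cubic form }F,\\
\Lc[\|\theta\|^6]\le1,\qquad \textstyle\sum_\phi\Lc[\hat\rho_\phi^2]\le\tau .
\end{gathered}
\end{equation}
These are semidefinite constraints of moderate size. Fix $\Lc\in\mathcal S$. A form $F$ of degree $d\le6$ is \emph{negligible}, written $F\equiv0$, if $\Lc[FG]$ is small for every monomial $G$ of degree $6-d$. We write $F\equiv G$ for $F-G\equiv0$. For vectors and matrices of forms, and for polynomials in $z$ or $\xi$ whose coefficients are forms, the notation applies to each entry or coefficient.

\begin{lemma}[Rules for negligible forms]\label{le:rules}
The following hold for moderate forms.
\begin{parts}
\item Moderate combinations of negligible forms are negligible. So are their multiples of degree at most six.
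\item If $\deg F\le3$ and $F^2\equiv0$, then $F\equiv0$.
\item If $H$ is linear, $d\ge1$, $d+\deg F\le4$, and $H^dF\equiv0$, then $HF\equiv0$.
\item A polynomial of bounded degree in $z$ is negligible if and only if its values on $[2,3]^{n+m}$ are uniformly negligible. Hence \textbf{a}--\textbf{c} extend to such polynomials, and factors $\kappa_i$ can be cancelled.
\item $\E_0[\bar D_\theta\psi]\equiv0$ for every moderate polynomial $\psi(\xi)$ of degree at most $15$.
\end{parts}
\end{lemma}

\begin{IEEEproof}
Statement \textbf{a} follows from the definition. By~\eqref{eq:sdp}, $\Lc$ satisfies the Cauchy--Schwarz inequality on cubic forms, and $\Lc[G^2]\le1$ for every cubic monomial $G$. In particular, $|\Lc|\le1$ on every monomial of degree six.

\textbf{b}. Split a monomial of degree $6-\deg F$ as $G_1G_2$ with $\deg G_2=3$. Then $\Lc[FG_1G_2]^2\le\Lc[F^2G_1^2]$, which is small.

\textbf{c}. For $d\ge2$, the form $(H^{d-1}F)^2$ has degree at most six and is a multiple of $H^dF$. By \textbf{b}, $H^{d-1}F\equiv0$. Repeat.

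\textbf{d}. Expand in the orthonormal product Legendre polynomials of the cube. Those of bounded total degree are moderate. Each coefficient is thus an integral of the values against a moderate polynomial. The converse follows from \textbf{a}. The rules can now be applied pointwise on the cube, where $|\kappa_i|\ge1$.

\textbf{e}. By~\eqref{eq:sdp} and \textbf{b}, $\hat\rho_\phi\equiv0$. The coefficients of $\rho_\phi-\hat\rho_\phi$ are at most $K^{O(1)}\eta$, so $\rho_\phi\equiv0$. Apply Lemma~\ref{le:res}\textbf{a}.
\end{IEEEproof}

We refer to Lemma~\ref{le:rules}\textbf{c} as the \emph{root rule}. The next result is the only place where the blocks of Assumption~\ref{as:exc} are used.

\begin{lemma}[Localization]\label{le:loc}
Let $Q$ be a polynomial of degree at most six in $\xi$ whose coefficients are moderate cubic forms. If $\Lc[\E_0Q^2]$ is small, then for every $(i,j,e)$ there is an $(i,j,e)$-square whose four patterns satisfy $Q^\sigma\equiv0$. Similarly, if $Q$ has real coefficients and $\E_0Q^2$ is small, there is such a square on which each $Q^\sigma$ has small coefficients.
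\end{lemma}

\begin{IEEEproof}
The function $\xi\mapsto\Lc[Q(\xi)^2]$ is nonnegative. By Assumption~\ref{as:exc}, its average over some $(i,j,e)$-block is small, and hence so is its average over each of the four cubes. On one such cube, $Q=Q^\sigma$. Expand $Q^\sigma$ in the orthonormal product Legendre polynomials of that cube, with cubic forms $F_\nu$ as coefficients. The average equals $\sum_\nu\Lc[F_\nu^2]$, so every $F_\nu\equiv0$. These Legendre polynomials are moderate, because the cube has side at least $1/K$ and lies in $[-K,K]^{n+m}$. Thus $Q^\sigma\equiv0$. The real case is the same argument without $\Lc$.
\end{IEEEproof}

To check the hypothesis of this lemma, we expand $Q=\sum_\phi Q_\phi\,\phi$ in monomials of $\xi$ and use
\begin{equation}\label{eq:square}
\E_0[Q^2]=\sum_\phi Q_\phi\,\E_0[Q\phi].
\end{equation}

\subsection{Establishing the validity of the relaxation}

The following result is the core of the paper. For an exact solution of the residual equations, its last statement says that $v=0$ or that $\theta$ is a multiple of a true node.

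\begin{proposition}[Validity of the relaxation]\label{pr:valid}
For every $\Lc\in\mathcal S$ and every node $i$:
\begin{parts}
\item \textit{[Decoupling]} $\beta\beta'^\top\equiv0$ and $\beta^+\equiv0$;
\item \textit{[Noise calibration]} $\lambda_i\beta\equiv0$, $\lambda_i\beta'\equiv0$, $\ell'\beta\equiv0$, and $\ell\beta'\equiv0$;
\item \textit{[Separation of nodes]} $\lambda_i(\theta-\lambda_i\theta_i)\equiv0$.
\end{parts}
\end{proposition}

\begin{IEEEproof}
\textbf{a}. We isolate the third-order part of $\bar D_\theta$ by testing it on polynomials that vanish to third order on $\Gc$. Let $P=\sum_lP_l$ and $Q=(\partial_\beta P)^2\,\partial_{\beta'}P$. For a monomial $\phi$ of degree at most six, all derivatives of $P^3\phi$ of order at most two vanish on $\Gc$. Therefore
\[
\bar D_\theta(P^3\phi)=-6Q\phi\quad\text{on }\Gc,
\]
and Lemma~\ref{le:rules}\textbf{e} gives $\E_0[Q\phi]\equiv0$. By~\eqref{eq:square}, Lemma~\ref{le:loc} applies to $Q$.

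Fix $i\ne j$ and a pattern of the resulting $(i,j,0)$-square. For every $t\in[0,1/4]^n$ there is $a\in[-1,2]^n$ at which $\kappa_l=t_l$ for all $l$. Evaluating $Q^\sigma$ there and using~\eqref{eq:normal} gives $(t^\top N)^2(t^\top N')\equiv0$. By the root rule, $(t^\top N)(t^\top N')\equiv0$. Taking $t$ supported on $\{i\}$, $\{j\}$, and $\{i,j\}$ yields
\[
N_iN_i'\equiv0,\qquad N_iN_j'+N_jN_i'\equiv0 .
\]
Multiplying the second relation by $N_i$ gives $N_i^2N_j'\equiv0$, hence $N_iN_j'\equiv0$. The square realizes all four values of $(\chi_i,\chi_j)$, so
\begin{gather}
X_iX_j'\equiv X_iA_j'\equiv A_iX_j'\equiv A_iA_j'\equiv0\quad(i\ne j),\label{eq:off}\\
X_iX_i'\equiv0,\qquad (X_i-A_i)(X_i'-A_i')\equiv0 .\label{eq:on}
\end{gather}

These relations still allow $\beta$ and $\beta'$ to be tangent to different pieces of a single node. The outgoing edge of that node excludes this. Multiply~\eqref{eq:row} by $A_iX_i'$. By~\eqref{eq:off} and~\eqref{eq:on}, every term is negligible except possibly $-M_{oi}A_iX_i'^2$. Since the sum is zero, this term is negligible too, and the root rule gives $A_iX_i'\equiv0$. Multiplying~\eqref{eq:row} by $X_iA_i'$ gives $X_iA_i'\equiv0$ in the same way. Then~\eqref{eq:on} gives $A_iA_i'\equiv0$.

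Thus~\eqref{eq:off} holds for $i=j$ as well, and Lemma~\ref{le:res}\textbf{b} implies $\beta\beta'^\top\equiv0$. The square of each entry of $\beta^+$ is an entry of this matrix, so $\beta^+\equiv0$.

\smallskip
\textbf{b}. For a node $j$, now let
\[
Q=\ell'(\partial_\beta P_j)^2,\qquad Q'=\ell(\ell-s)\,\partial_{\beta'}P_j .
\]
For a monomial $\phi$ of degree at most five, we have on $\Gc$
\begin{align*}
\bar D_\theta(P_j^2\phi)&=2Q\phi+(\text{terms with a factor from }\beta'),\\
\bar D_\theta(P_j\phi)&=-Q'\phi+(\text{terms with a factor from }\beta).
\end{align*}
Every coefficient of $Q$ is a sum of terms with a factor from $\beta$, and every coefficient of $Q'$ is a sum of terms with a factor from $\beta'$. By statement \textbf{a}, the extra terms contribute negligibly to~\eqref{eq:square}. Hence Lemma~\ref{le:loc} applies to $Q$ and to $Q'$.

Fix $i\ne j$. After cancelling $\kappa_j$, we obtain $\ell'^\sigma N_j^2\equiv0$ on one $(i,j,0)$-square, and $\ell^\sigma(\ell^\sigma-s)N_j'\equiv0$ on another. Let a tilde denote the linear part of an affine function of $p$. Take the quadratic part of the second relation and apply the root rule to both. On the respective squares,
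\begin{equation}\label{eq:lN}
\ell'^\sigma N_j\equiv0,\qquad \tilde\ell^\sigma N_j'\equiv0 .
\end{equation}

Switching $r_i$ from $0$ to $a_i$ adds $\lambda_ia_i$ to $\ell^\sigma$ and $\ell'^\sigma$, and leaves $N_j,N_j'$ unchanged. Subtracting gives $\lambda_iN_j\equiv\lambda_iN_j'\equiv0$ for both values of $\chi_j$. In particular, $\lambda_iX_j\equiv\lambda_iA_j\equiv0$ for every $j\ne i$. Since $\beta^+\equiv0$, equation~\eqref{eq:coupling} gives $A+MX\equiv0$. Row $o(i)$ of this relation yields $\lambda_iX_i\equiv0$, and row $i$ then yields $\lambda_iA_i\equiv0$. Thus $\lambda_i\beta\equiv0$. The same argument gives $\lambda_i\beta'\equiv0$.

We may now delete from~\eqref{eq:lN} all terms that contain an entry of $\lambda$. What remains is
\[
(\gamma^\top p-g)N_j\equiv0,\qquad(\gamma^\top p)N_j'\equiv0
\]
for every $j$ and both values of $\chi_j$. Hence $(\gamma^\top p-g)\beta\equiv0$ and $(\gamma^\top p)\beta'\equiv0$. Adding back the negligible multiples of $\lambda^\top r$ proves $\ell'\beta\equiv0$ and $\ell\beta'\equiv0$.

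\smallskip
\textbf{c}. Let $\Phi(t)=t(t-s)(t-g)$ and now let $Q=\Phi(\ell)=\ell(\ell-s)\ell'$. The difference $\bar D_\theta\phi-Q\phi$ consists of terms with a factor from $\beta$ or $\beta'$. Statement \textbf{b} gives $Q\beta\equiv Q\beta'\equiv0$. So by~\eqref{eq:square}, Lemma~\ref{le:loc} applies once more, and $\Phi(\ell^\sigma)\equiv0$ on an $(i,j,e)$-square for every $(i,j,e)$.

The cubic part in $p$ of this relation is $(\tilde\ell^\sigma)^2(\tilde\ell^\sigma-\tilde g)\equiv0$. By the root rule, $\tilde\ell^\sigma(\tilde\ell^\sigma-\tilde g)\equiv0$. The alternating sum of this expression over the square equals $2\lambda_i\lambda_j\tilde a_i\tilde a_j$. Therefore
\begin{equation}\label{eq:sparse}
\lambda_i\lambda_j\equiv0\qquad(i\ne j).
\end{equation}

Fix $i$ and put $t=\gamma^\top p$. The squares with $e=0$ and $e=1$ together contain all three assignments of $r_i$. By~\eqref{eq:sparse}, the expression
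\[
\lambda_i\big[\Phi(t+\lambda_i\omega)-\lambda_i^3\,\omega(\omega-1)(\omega-a_i)\big]
\]
is negligible at $\omega=0,1,a_i$. It has degree at most two in $\omega$, and the three points are at least one apart when $a_i\in[2,3]$. By interpolation and Lemma~\ref{le:rules}\textbf{d}, its three coefficients in $\omega$ are negligible. After applying the root rule to the powers of $\lambda_i$, they read
\begin{align}
\lambda_i\,t(t-s)(t-g)&\equiv0,\label{eq:c0}\\
\lambda_i\big[3t^2-2(s+g)t+sg-\lambda_i^2a_i\big]&\equiv0,\label{eq:c1}\\
\lambda_i\big[3t-s-g+\lambda_i(1+a_i)\big]&\equiv0.\label{eq:c2}
\end{align}
The parts of~\eqref{eq:c0} and~\eqref{eq:c1} of top degree in $p$ are $\lambda_it^2(t-\tilde g)$ and $\lambda_it(3t-2\tilde g)$. Subtracting twice the first from $t$ times the second gives $\lambda_it^3\equiv0$. Hence $\lambda_it\equiv0$, that is, $\lambda_i\gamma\equiv0$.

Delete the terms containing $t$, and add $s$ times~\eqref{eq:c2} to~\eqref{eq:c1}. This gives
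\[
\lambda_i(s-\lambda_i)(s-\lambda_ia_i)\equiv0 .
\]
The coefficient of $a_i$ and the root rule yield $\lambda_i(s-\lambda_i)\equiv0$. Then~\eqref{eq:c2} yields $\lambda_i(g-\lambda_ia_i)\equiv0$. Together with~\eqref{eq:sparse} and statement \textbf{b}, this covers every coordinate of $\lambda_i(\theta-\lambda_i\theta_i)$.
\end{IEEEproof}

\subsection{Local conditioning}

The root rule loses powers of $\tau$, so Proposition~\ref{pr:valid} gives only a coarse estimate. The next result lets us refine it to an error linear in $\eta$.

\begin{proposition}[Nondegeneracy]\label{pr:jac}
On the hyperplane $s=1$, the Jacobian of the residual vector $\rho=(\rho_\phi)_\phi$ at $\theta_i$ has smallest singular value at least $K^{-O(1)}$.
\end{proposition}

\begin{IEEEproof}
In this proof, let $\tau\in(0,1]$ be arbitrary. Suppose that a unit direction with zero $s$-entry is mapped to a vector of norm at most $\tau$. We show that the direction is small. This gives $1\le K^q\tau^{1/q}$, which is the claim.

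Denote the components of the direction by $\ell,g,\beta$, and so on. They now have real coefficients. The derivative of $\bar D_\theta$ at $\theta_i$ in this direction is the operator
\begin{align*}
\dot D={}&(\ell-\partial_\beta)(r_i-1)(r_i-a_i)+r_i(\ell-\partial_\beta)(r_i-a_i)\\
&+r_i(r_i-1)(\ell'-\partial_{\beta'}).
\end{align*}
By Lemma~\ref{le:res}\textbf{a}, $\E_0[\dot D\psi]$ is small for every moderate $\psi$ of degree at most $15$. For any node $j$, we have $\dot D(P_j\phi)=-Q\phi$ on $\Gc$, where
\[
Q=(2r_i-1)(r_i-a_i)\,\partial_\beta P_j+r_i(r_i-1)\,\partial_{\beta'}P_j .
\]
Taking $\phi=Q$ shows that $\E_0Q^2$ is small. By~\eqref{eq:kappa} and~\eqref{eq:normal}, $Q^\sigma$ equals $\kappa_i\kappa_jN_j$ if $\chi_i=0$, and $\kappa_i\kappa_jN_j'$ if $\chi_i=1$.

Apply the real case of Lemma~\ref{le:loc}. For $j\ne i$, it shows that $X_j,A_j,X_j',A_j'$ are small. For $j=i$, any square involving $i$ shows that $X_i$ and $X_i'-A_i'$ are small. By~\eqref{eq:row}, $X_i'$ is small, and hence so is $A_i'$. Row $i$ of~\eqref{eq:coupling} then shows that $A_i$ is small. Thus $\beta$ and $\beta'$ are small.

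Up to small terms, $\dot D$ is therefore multiplication by
\[
\dot P=(2r_i-1)(r_i-a_i)\ell+r_i(r_i-1)\ell' .
\]
Taking $\psi=\dot P$ shows that $\E_0\dot P^2$ is small. By~\eqref{eq:kappa}, $\dot P^\sigma=-\kappa_i(\ell^\sigma-\chi_ig)$. So $\ell^\sigma-\chi_ig$ has small coefficients on an $(i,j,e)$-square for all $j\ne i$ and both $e$. Comparing patterns that differ at $j$ shows that $\lambda_j$ is small. The assignments $r_i=0,1,a_i$ then show in turn that $\gamma$, $\lambda_i$, and $g$ are small.
\end{IEEEproof}

\subsection{Algorithm for parameter identification}

Proposition~\ref{pr:valid} says that a feasible functional behaves like a mixture of true nodes. A random objective selects one of them.

\begin{algo}[Reconstruction from moments]\label{al:main}
The input consists of the approximate moments, the tolerance $\tau$, and an integer $I$. Repeat the following steps $n$ times.
\begin{enumerate}
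\item Draw a standard Gaussian vector $\zeta$ in the orthogonal complement in $\R^n$ of the vectors $v$ of the nodes stored so far.
\item Find $\Lc\in\mathcal S$ that maximizes $\Lc[(\zeta^\top v)^6]$ to within $\tau$.
\item Set $\hat\theta=\Lc[(\zeta^\top v)^5\theta]\,/\,\Lc[(\zeta^\top v)^5s]$.
\item Apply $I$ Gauss--Newton steps for $\|\hat\rho\|^2$ on the hyperplane $s=1$, and store the result.
\end{enumerate}
Read off the parameters from the stored nodes using~\eqref{eq:ar}, \eqref{eq:Gamma}, and~\eqref{eq:true}.
\end{algo}

\begin{theorem}[Properties of Algorithm~\ref{al:main}]\label{th:alg}
There is an absolute constant $q_0$ with the following property. Suppose Assumptions~\ref{as:cond} and~\ref{as:exc} hold, $\eta\le\tau=K^{-q_0}$, and $I\ge\log_2(1/\eta)$. Then, with probability at least $1-K^{-2}$ over the vectors $\zeta$:
\begin{parts}
\item \textit{[Identification]} the error is at most $K^{O(1)}\eta$;
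\item \textit{[Complexity]} the algorithm uses $K^{O(1)}I$ arithmetic operations.
\end{parts}
\end{theorem}

\begin{IEEEproof}
\textbf{a}. For $\Lc\in\mathcal S$, let $\pi_i=\|\theta_i\|^6\Lc[\lambda_i^6]\ge0$ and $t_i=\zeta^\top v_i/\|\theta_i\|$. Put $\theta^\circ=\theta-\sum_i\lambda_i\theta_i$. Proposition~\ref{pr:valid}\textbf{c} and~\eqref{eq:sparse} give $\lambda_i\theta^\circ\equiv0$, so
\[
\|\theta\|^6\equiv\|\theta^\circ\|^6+\sum_i\lambda_i^6\|\theta_i\|^6 .
\]
Since $\|\theta^\circ\|^6$ is a sum of squares, $\sum_i\pi_i$ exceeds one by at most a small amount. The proposition also gives $\lambda_iF(\theta)\equiv\lambda_i^6F(\theta_i)$ for every moderate form $F$ of degree five. As $v=\sum_i\lambda_iv_i$, for moderate $\zeta$ we obtain, up to small errors,
\begin{equation}\label{eq:mix}
\Lc[(\zeta^\top v)^6]\approx\sum_i\pi_it_i^6,\quad
\Lc[(\zeta^\top v)^5\theta]\approx\sum_i\frac{\pi_it_i^5\theta_i}{\|\theta_i\|}.
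\end{equation}

Suppose the stored nodes are within a small distance of distinct true nodes. Call the other true nodes \emph{new}. For large $q_0$, replacing the corresponding rows of $C^{-1}$ by their estimates leaves its smallest singular value above $1/(2K)$. Hence, for distinct new $i,j$, the centered Gaussian variables $t_i$ and $t_i\pm t_j$ have variance at least $K^{-O(1)}$. With probability at least $1-K^{-3}$, all of them have magnitude at least $K^{-O(1)}$ and $\zeta$ is moderate. For a stored node, $t_i$ is small. So the largest $t_i^6$ is attained at a new node $i_*$, and it exceeds all others by at least $K^{-O(1)}$.

Evaluation at $\theta_{i_*}/\|\theta_{i_*}\|$ belongs to $\mathcal S$, because its squared residuals sum to at most $K^{O(1)}\eta^2\le\tau$. The value found in step~2 is therefore at least $t_{i_*}^6-\tau$. By~\eqref{eq:mix} and the gap above, $\sum_{i\ne i_*}\pi_i$ and $1-\pi_{i_*}$ are small. The $s$-entry of $\theta_{i_*}$ is one. So the denominator in step~3 has magnitude at least $K^{-O(1)}$, and $\delta=\|\hat\theta-\theta_{i_*}\|$ is small.

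By Proposition~\ref{pr:jac}, the Jacobian of $\hat\rho$ is injective with a moderate pseudoinverse on a ball of radius $K^{-O(1)}$ about $\theta_{i_*}$. The second derivatives of $\hat\rho$ are moderate there, and $\|\hat\rho(\theta_{i_*})\|\le K^{O(1)}\eta$. By Taylor's formula, a Gauss--Newton step replaces $\delta$ by at most
\[
K^{O(1)}(\delta^2+\eta)\le\delta/2+K^{O(1)}\eta,
\]
provided $q_0$ is large. The iterates stay in the ball, and after $I$ steps $\delta\le K^{O(1)}\eta$. This bound does not depend on the round, so one choice of $q_0$ serves all $n$ rounds. They all succeed with probability at least $1-nK^{-3}\ge1-K^{-2}$.

It remains to read off the parameters. The vectors $v_i$ give $C^{-1}$. The $y$-gradient of $r_i$ is $-\alpha_iv_i$, which gives $\Lambda$. The functions $a_i$ give $WC^{-1}$, $B$, and $c$. At $\theta_i$, the two free blocks of $b$ are $-\alpha_iRv_i$ and $(R+C\Sigma C^\top)v_i$, which give $R$ and $\Sigma$. Each of these operations has a moderate Lipschitz constant near the true values.

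\smallskip
\textbf{b}. In monomial coordinates, $\mathcal S$ lies in a unit cube of moderate dimension. Under the standard Gaussian law, the mean square of a cubic form is at least the sum of its squared coefficients. Hence $\mathcal S$ contains a ball of radius $K^{-O(1)}$ about a small positive multiple of Gaussian expectation. Separation from $\mathcal S$ is a linear algebra computation. The ellipsoid method~\cite{GLS} therefore carries out step~2 in $K^{O(1)}$ operations. The other steps are linear algebra in moderate dimension.
\end{IEEEproof}

\section{Reconstruction from a Single Trajectory}\label{se:traj}

We now solve Problem~\ref{pr:main}. Because Theorem~\ref{th:alg} allows an unknown measure $\mu$, we can choose $\mu$ to depend on the realized trajectory. The record then need not be long enough to approach a stationary law.

\begin{assumption}[Recording]\label{as:rec}
The initial state is fixed, $\|x(0)\|\le K$, and $\|\Sigma^{-1}\|\le K$. If $m>0$, then $u(k)=\bar u(k)+\nu(k)$. Here $\bar u(k)$ is any function of the record before time $k$ with $\|\bar u(k)\|\le K$. The $\nu(k)\sim\Nc(0,\Sigma_u)$ are independent of each other and of the other noises, and $\|\Sigma_u\|,\|\Sigma_u^{-1}\|\le K$.
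\end{assumption}

Spontaneous activity is the case $m=0$. Let $\varsigma^2$ be the smallest eigenvalue of $W\Sigma W^\top$. Let $\mathcal E_K$ be the event that, for all $i\ne j$ and $e\in\{0,1\}$, at least $T/K$ of the times $1\le k\le T$ satisfy
\begin{equation}\label{eq:window}
|a_i(k)-e|\le\varsigma,\qquad |a_j(k)|\le\varsigma .
\end{equation}
The algorithm is not told at which times this happens.

Let $\Fc_k$ be generated by the states, inputs, and measurements up to time $k$. Given $\Fc_{k-1}$, the vector $z(k)=(a(k),u(k))$ is Gaussian. Its mean is denoted $\bar z(k)$. Its covariance is a fixed moderate matrix with moderate inverse. Let $\mu_k$ be this conditional law, placed on $\Gc$, and set
\[
\mu=\frac1T\sum_{k=1}^T\mu_k,\qquad \xi(k)=(y(k),u(k),y(k+1)).
\]

\begin{proposition}[Probabilistic validation of Assumption~\ref{as:exc}]\label{pr:prob}
Suppose Assumptions~\ref{as:cond} and~\ref{as:rec} hold and $T\ge K^{11}$. With probability at least $1-1/(2K)$:
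\begin{parts}
\item \textit{[Moments]} the empirical moments of $\xi(1),\dots,\xi(T)$ of order at most $18$ are within $K^{O(1)}/\sqrt T$ of those of $\mu*\Nc(0,\Gamma)$;
\item \textit{[Excitation]} if $\mathcal E_K$ occurs, then $\mu$ satisfies Assumption~\ref{as:exc} with $K^{O(1)}$ in place of $K$.
\end{parts}
\end{proposition}

\begin{IEEEproof}
Iterating~\eqref{eq:model} gives
\begin{equation}\label{eq:unroll}
x(k)=\Lambda^kx(0)+\sum_{l<k}\Lambda^{k-1-l}\big([a(l)]_0^1+w(l)\big).
\end{equation}
The thresholded terms are bounded and $\|\Lambda\|\le1-1/K$. So $\xi(k)$ and $z(k)$ have moderate moments of order $36$, uniformly in $k$.

\textbf{a}. The noises $\epsilon(k),w(k),\epsilon(k+1)$ are independent of $\Fc_{k-1}$ and $z(k)$. The conditional law of $\xi(k)$ given $\Fc_{k-1}$ is thus $\mu_k*\Nc(0,\Gamma)$. For a monomial $\phi$ of degree at most $18$, the moment error is the average of
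\[
Z_k=\phi(\xi(k))-\E[\phi(\xi(k))\mid\Fc_{k-1}].
\]
Since $Z_k$ is $\Fc_{k+1}$-measurable, $\E[Z_kZ_l]=0$ for $l\ge k+2$. The average has mean square at most $K^{O(1)}/T$. Chebyshev's inequality and a union bound over the monomials prove the claim outside an event of probability $1/(8K)$.

\textbf{b}. We apply Markov's inequality twice, each time discarding probability $1/(8K)$. First, $\E_0\|z\|^{18}$ is moderate. Second, $\|\bar z(k)\|$ exceeds a fixed moderate bound at no more than $T/(8K)$ times.

Fix $(i,j,e)$ and let $h_k$ be the conditional probability of~\eqref{eq:window} given $\Fc_{k-1}$. The number of times at which~\eqref{eq:window} holds differs from $\sum_kh_k$ by a martingale of variance at most $T$. This difference is at most $T/(2K)$ for all triples, outside an event of probability $8K^4/T\le1/(8K)$. On $\mathcal E_K$ we then have $\sum_kh_k\ge T/(2K)$, so $h_k\ge1/(4K)$ at $T/(4K)$ or more times. At least $T/(8K)$ of these have a moderate $\bar z(k)$. Fix one such $k$.

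The conditional covariance of $(a_i(k),a_j(k))$ is at least $\varsigma^2I$. In its Mahalanobis metric, the window~\eqref{eq:window} lies within distance $\sqrt2$ of $(e,0)$. Let $\Delta$ be the distance from the conditional mean to $(e,0)$. If $\Delta\ge\sqrt2$, then
\[
1/(4K)\le h_k\le\exp\big(-(\Delta-\sqrt2)^2/2\big).
\]
In either case $\Delta^2\le4+4\log(4K)$. The conditional density of the pair at $(e,0)$ is therefore at least $K^{-O(1)}$. For every sufficiently large moderate $J$, the set $\{|a_i-e|,|a_j|<1/J\}$ has $\mu_k$-mass at least $K^{-O(1)}J^{-2}$.

Given any value of the pair in this set, $z$ is Gaussian with moderate mean and covariance. So half of this mass lies within a moderate radius that does not depend on $J$. On the blocks meeting that ball, the log-density of $\mu_k$ has a moderate Lipschitz constant, again independent of $J$. Choose a moderate $J$, common to all such $k$ and all triples, so that the density varies by a factor of at most two on each of these blocks. Then
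\[
\mu_k\ge\tfrac12\sum_{\mathcal B}\mu_k(\mathcal B)\,\mathrm{Unif}(\mathcal B),
\]
where the sum runs over these blocks and has total mass at least $K^{-O(1)}$. Averaging over the selected times proves the claim.
\end{IEEEproof}

\begin{theorem}[Blind reconstruction from one recording]\label{th:main}
There are absolute constants $q_1$ and $q$ with the following property. Suppose Assumptions~\ref{as:cond} and~\ref{as:rec} hold and $T\ge K^q$. Run Algorithm~\ref{al:main} on the empirical moments of $\xi(1),\dots,\xi(T)$, with $\tau=K^{-q_1}$ and $I=\lceil\log_2T\rceil$. Outside an event of probability at most $1/K$, whenever $\mathcal E_K$ occurs:
\begin{parts}
\item \textit{[Identification]} the estimates of $\Lambda$, $W$, $B$, $c$, $C$, $\Sigma$, and $R$ have error at most $K^q/\sqrt T$;
\item \textit{[Complexity]} the computation uses at most $K^qT$ arithmetic operations.
\end{parts}
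\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{pr:prob}, outside an event of probability $1/(2K)$, on $\mathcal E_K$ Assumptions~\ref{as:cond} and~\ref{as:exc} hold with some fixed power $K_1\ge K$ of $K$. The moments have accuracy $\eta=K^{O(1)}/\sqrt T$, which we may take to be at least $1/T$. Choose $q_1$ so that $\tau=K_1^{-q_0}$, and $q\ge11$ so that $\eta\le\tau$. The vectors $\zeta$ are drawn with fresh randomness, so Theorem~\ref{th:alg} applies conditionally on the trajectory. It fails with probability at most $K_1^{-2}\le1/(2K)$. Computing the moments takes $K^{O(1)}T$ operations. Enlarging $q$ gives both statements.
\end{IEEEproof}

\begin{remark}[Role of threshold crossings]
Some condition like $\mathcal E_K$ is unavoidable. If all drives stay in $(0,1)$ during the record, then every sufficiently small linear change of state coordinates gives another network that produces the same measurements.
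\end{remark}

\begin{remark}[Bounded errors]
Suppose every recorded sample is further perturbed by an arbitrary error of size at most $\bar\epsilon\le1$, as in~\cite{WC}. On the event used above, the empirical moments are moderate and move by at most $K^{O(1)}\bar\epsilon$. Theorem~\ref{th:alg} then gives error $K^{O(1)}(T^{-1/2}+\bar\epsilon)$, as long as the total moment error is at most $\tau$.
\end{remark}

\section{Examples}

We give two analytical examples. The first removes the condition $\mathcal E_K$ for a large class of networks. The second shows that the dependence on $T$ cannot be improved.

\subsection{Networks with bounded total synaptic input}

\begin{corollary}[Unconditional guarantee]\label{co:bounded}
Suppose Assumptions~\ref{as:cond} and~\ref{as:rec} hold. Let $L\ge1$ bound the $\ell_1$ norm of every row of $[W\ B\ c]$, as well as $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $\|\Sigma_u\|$, $\|x(0)\|_\infty$, $\|\bar u(k)\|_\infty$, and $1/(1-\alpha_i)$. Suppose that every two rows of $W$ form a matrix with smallest singular value at least $1/L$. Then there is a constant $c_L\ge1$, depending only on $L$, such that the following holds with $K'=c_LK^3$. For $T\ge(K')^q$, the procedure of Theorem~\ref{th:main}, run with $K'$, has error at most $(K')^q/\sqrt T$ with probability at least $1-2/K'$.
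\end{corollary}

\begin{IEEEproof}
It suffices to show $\Pr(\mathcal E_{K'})\ge1-1/K'$. By~\eqref{eq:unroll}, the conditional mean of $a_i(k)$ is the sum of a term bounded by $O_L(1)$ and a centered Gaussian process. The covariances of this process at lag $d$ are $O_L((1-1/L)^d)$, so the time average of its square has variance $O_L(1/T)$. Outside an event of probability $O_L(n/T)$, the conditional mean of every drive therefore has time-averaged square $O_L(1)$. For each pair $i\ne j$, both conditional means are then $O_L(1)$ at half of the times or more.

The conditional covariance of the pair has eigenvalues in $[L^{-3},2L^3]$, and $K^{-3}\le\varsigma^2\le L^3$. At these times the window~\eqref{eq:window} thus has conditional probability at least $c_L'K^{-3}$, for some $c_L'>0$. By the martingale bound used in Proposition~\ref{pr:prob}, every window is visited at least $c_L'K^{-3}T/4$ times, outside an event of probability $O_L(K^8/T)$. Taking $c_L$ large completes the proof.
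\end{IEEEproof}

For fixed $L$, the required data and computation are polynomial in the number of nodes, the conditioning of $W$ and $C$, and the sensor noise level. The constant $L$ is arbitrary, so the networks need not be contractive. Moreover, every fixed system that satisfies Assumptions~\ref{as:cond} and~\ref{as:rec} satisfies the hypotheses of the corollary for some $L$. Each such system is therefore recovered at rate $T^{-1/2}$, with no genericity condition beyond these assumptions.

\subsection{Optimality of the rate}

Take two networks in this class that differ only by $\Delta$ in one entry of $c$. The threshold function is $1$-Lipschitz, so the Kullback--Leibler divergence between their trajectory laws is at most $(T+1)K\Delta^2/2$. For $\Delta=(K(T+1))^{-1/2}$, Pinsker's inequality bounds their total variation distance by $1/2$. The columns of $C$ are at least $1/K$ apart, so for large $T$ relabeling does not bring the two networks closer. Any estimator then has error at least $\Delta/2$ with probability at least $1/4$ on one of them. This remains true even if the firing rates are observed exactly.

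\section{Conclusions}

We have shown that a stochastic linear-threshold network can be reconstructed in polynomial time from one recording, without knowledge of the sensor matrix or of either noise covariance. The error decreases at the same rate in $T$ as the best possible with exact access to the firing rates. The thresholds identify the coordinates of the nodes, and the coupling between nodes separates sensor noise from signal.

The result is a statement about complexity. The algorithm uses moments of order $18$, its exponents are large and have not been optimized, and we have not tested it numerically. The analysis requires at least as many sensors as nodes, an invertible weight matrix, temporally independent Gaussian noise, and visits to both thresholds. Lowering the moment order and relaxing these requirements are natural directions for future work.

\end{document}
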